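# Small Monotone Linear Programs for Densest $k$-Subgraph Have Gap Exponent Exactly 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein and Langberg improved the approximation ratio for the Densest-$k$-Subgraph problem (D$k$S) with a linear program whose constraints depend on the input graph. We determine how far such programs can go. We allow arbitrary variables, constraints and real coefficients, and require only that the graph enter the program by forcing the variables of its non-edges to zero. For every $\epsilon>0$ there is a $\delta>0$ such that, in the worst case over $k$ and the target density, all such programs of size $2^{n^{\delta}}$ have integrality gap at least $n^{1/4-\epsilon}$. The bound is unconditional. The exponent is optimal, since a program of polynomial size has gap at most $n^{1/4+\epsilon}$.

## 1. Introduction

In the D$k$S problem one is given a graph $G$ on a set $V$ of $n$ vertices, and looks for $k$ vertices that induce the largest average degree $d^*(G)$. Goldstein and Langberg [9] guess $d^*$ and one vertex of the solution. They then solve a linear program (LP) in which every chosen vertex must have many chosen neighbors. We ask for the best ratio that any LP of this kind can certify.

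### 1.1. Definitions.

**Definition 1.1** (Monotone program). Let $2\le k\le n$ and $0<d\le k-1$. Consider a system of linear equations and inequalities with real coefficients. It has a variable $x_e$ for every pair $e$ of vertices, and any number of other variables. The system *accepts* $G$ if it has a solution with $x_e=0$ for every non-edge $e$ of $G$. It is an *$(n,k,d)$-program* if it accepts every $G$ with $d^*(G)\ge d$.

**Definition 1.2** (Size and gap). The *size* of an $(n,k,d)$-program is its number of inequalities. Its *integrality gap* is the maximum of $d/d^*(G)$ over the graphs that it accepts.

The LP of [9] has this form. Write it for the complete graph with $x\ge0$, bound its objective by $k$, and absorb the guess of a vertex by taking the convex hull of the $n$ resulting polytopes [1]. Its Sherali–Adams lifts have this form too.

The model also contains every extended formulation that maximizes $\sum_{e\in G}x'_e$ over a fixed polytope with $x'\ge0$: add the constraints $0\le x_e\le x'_e$ and $\sum_e x_e\ge kd/2$. It does not cover semidefinite programs, or LPs that depend on $G$ in an arbitrary way.

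### 1.2. Previous work.

Feige, Kortsarz and Peleg [8] obtained a ratio slightly below $n^{1/3}$, and [9] reduced it to $n^{0.3159}$. Bhaskara et al. [3] reached $n^{1/4+\epsilon}$ by lifting a closely related LP.

Matching gaps are known for particular hierarchies. They hold for nearly logarithmically many rounds of Sherali–Adams [4, 7], and for sum-of-squares of degree $n^\delta$ [12]. They do not exclude a differently designed LP.

Lower bounds for general extended formulations are known for clique [5] and for constraint satisfaction [6, 13, 14]. There the instance appears only in the objective, and a sufficiently small error in the fractional solution is harmless. In Definition 1.1 no error is allowed, because a program may reject a graph by an arbitrarily small margin.

Our model is essentially the single-gate monotone LP of Oliveira and Pudlák [15], studied further by Hrubeš [11]. Both works raise the problem of proving lower bounds for it. We know of no published superpolynomial bound for an explicit function in this model.

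### 1.3. Our results.

**Theorem 1.3.** *For every $\epsilon>0$ there is a $\delta>0$ with the following property. For all large $n$ there are $k\le\sqrt n$ and $d$ such that every $(n,k,d)$-program of size at most $2^{n^\delta}$ has integrality gap at least $n^{1/4-\epsilon}$.*

The hard instance is the random graph $G(n,n^{-1/2})$, padded with isolated vertices if necessary. All its subgraphs on at most $k$ vertices are sparse, so the bound also holds for the Densest-at-most-$k$-Subgraph variant used in [9].

**Theorem 1.4.** *For every $\epsilon>0$, all large $n$, and all $k$ and $d$, there is an $(n,k,d)$-program of size $n^{O_\epsilon(1)}$ with integrality gap at most $n^{1/4+\epsilon}$.*

Theorem 1.3 is our main contribution. Theorem 1.4 recasts the argument of [3] so that the graph needs no preprocessing.

To prove Theorem 1.3, we build a solution for $G$ as a signed combination of solutions for dense graphs. Pseudo-calibration [2, 6] suggests coefficients that satisfy the constraints approximately. Two further steps remove the error. A fixed point argument eliminates the remainder in the usual decomposition of the slack functions [10, 14]. A sequence of dimension arguments then makes the non-edge variables exactly zero. The dimension count is modeled on that of Smolensky [19], and is related to the rank method for span programs [16].

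### 1.4. Paper structure.

Section 2 describes the instance. Section 3 treats the inequalities of the program, and Section 4 treats the non-edges. We combine them in Section 5. Theorem 1.4 is proved in Section 6.

## 2. The random instance

Fix an even integer $L\ge22$. Let $q=2^\ell$ with $\ell\to\infty$, and set
$$k=q^{L+2},\qquad n=k^2,\qquad g=2^s=q^{L/2-3},\qquad \kappa=\frac1{2k}.$$
Thus $g^2/k=q^{-8}$. Let $w$ be the largest even integer with $w^{2L+5}\le q$, and put
$$r=w^2,\qquad w_t=w^{2(L-t)+5}\quad(0\le t\le L+1).$$
So $w_0\le q$, $w_t=w^2w_{t+1}$ and $w_{L+1}=w^3$, and $w$ grows faster than any power of $\ell$. Implicit constants may depend on $L$.

The *host* graph $\Gamma$ is drawn from $G(n,g/k)$. The input $G$ keeps each edge of $\Gamma$ independently with probability $1/g$, so $G\sim G(n,1/k)$. We identify graphs with their edge sets, and write $V(F)$ for the set of vertices touched by $F$.

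### 2.1. Labelings and admissible sets.

A *labeling* is a map $a:\Gamma\to\mathbb F_2^s$. Let $|a|$ be the number of edges in its support, and let $V(a)$ be the set of vertices they touch. For each edge $e$ and each endpoint $u$ of $e$, choose an independent uniformly random linear map $A_{u,e}:\mathbb F_2^s\to(\mathbb F_2^\ell)^L$. Define
$$(\partial a)_u=\sum_{e\ni u}A_{u,e}a_e .$$
We split $\partial a$ into $L$ blocks $\partial_ta\in(\mathbb F_2^\ell)^V$, and write $|\partial_ta|$ for the number of vertices where $\partial_ta$ is nonzero.

A set $U\subseteq V$ is *good* if $\partial a$ is nonzero at more than $|a|/L$ vertices whenever $V(a)\subseteq U$ and $1\le|a|\le2w_0$. This is the kind of expansion used for random linear systems in [17].

Independently, declare each vertex *real*, *negative* or *positive*, with probability $\kappa$ each, and leave it unused otherwise. Call the three resulting sets $S,S^-,S^+$, and call their union $U$. Let $\gamma(S)=\Pr[U\text{ is good}\mid S]$. The family of *admissible* sets is
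$$\Omega=\{S:\ |S|\le k,\ \ |\Gamma[S]|\ge kg/16,\ \ \gamma(S)\ge1/2\}.$$

### 2.2. Counting extensions.

Let $T\subseteq V$ with $|T|\le w$. A *$T$-extension* is a nonempty set $F$ of at most $r$ pairs, none of which lies inside $T$. Put $v(F)=|V(F)\setminus T|$. We call $F$ *sparse* if $|F'|\le2v(F')$ for all $F'\subseteq F$, and *critical* if it is a minimal extension that is not sparse. A tuple of extensions is *doubled* if every pair in their union belongs to at least two of them.

**Lemma 2.1.** *Let $0<p<1$. Let $\mathcal F$ be a family of $T$-extensions such that $n^{v(F')}p^{|F'|}\ge1$ whenever $F'\subseteq F\in\mathcal F$. For any weights $c(v,m)\ge0$,*
$$\sum_{F_1,\dots,F_r\in\mathcal F}p^{|\bigcup_jF_j|}\prod_jc(v(F_j),|F_j|)\le\Big(\sum_{v,m}q^m\,c(v,m)\,n^vp^m\Big)^r,$$
*where $(v,m)$ ranges over the values of $(v(F),|F|)$ on $\mathcal F$. If only doubled tuples are summed, then $n^vp^m$ may be replaced by its square root.*

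*Proof.* The function $f(F)=v(F)\ln n+|F|\ln p$ is submodular, and it is nonnegative on subsets of members of $\mathcal F$. Let $B_j=F_j\cap\bigcup_{i<j}F_i$ and $C_j=F_j\cap\bigcup_{i>j}F_i$. Adding the $F_j$ one at a time gives
$$f\Big(\bigcup_jF_j\Big)\le\sum_j\big(f(F_j)-f(B_j)\big)\le\sum_jf(F_j).$$
Adding them in reverse order gives the same bound with $C_j$ in place of $B_j$. In a doubled tuple $B_j\cup C_j=F_j$, so $f(B_j)+f(C_j)\ge f(F_j)$. Averaging the two bounds then gives $f(\bigcup F_j)\le\frac12\sum f(F_j)$.

Each tuple arises from a pattern on $T\cup\{1,\dots,u\}$, where $u=v(\bigcup F_j)\le2r^2$, by one of at most $n^u$ injections. Hence each pattern contributes at most $\exp f(\bigcup F_j)$ times the product of the weights. A member of a pattern with $m$ pairs can be chosen in at most $(w+2r^2)^{2m}\le q^m$ ways. □

**Lemma 2.2.** *With probability $1-o(1)$ over $\Gamma$ and $\partial$, the following hold, with (b) and (c) holding for all $|T|\le w$.*

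*(a)* $\displaystyle\sum_{F\subseteq\Gamma,\ 1\le|F|\le w_0}(3\kappa)^{2|V(F)|}(qg)^{|F|}\le1$.

*(b) The sum of $(2\kappa)^{v(F)}$ over the critical $T$-extensions $F\subseteq\Gamma$ is at most $1/2$.*

*(c) The sum of $g^{-|\bigcup F_j|}\prod_j(8\kappa)^{v(F_j)}g^{|F_j|}$ over the doubled $r$-tuples of sparse $T$-extensions in $\Gamma$ is at most $q^{-r}$.*

*(d)* $\Pr[S\in\Omega]\ge1/2$.

*Proof.* At most $n^v(2m)^{2m}$ sets of $m$ pairs touch exactly $v$ vertices, and necessarily $v\le2m$.

(a) The expectation of the sum is at most $\sum_{m\ge1}2m(9/4)^{2m}(4q^2)^mq^{-7m}=o(1)$.

(b) A critical $F$ has $|F|=2v(F)+1$, and all its subsets satisfy $|F'|\le3v(F')$. Since $n(g/k)^3=q^{L/2-11}\ge1$, Lemma 2.1 applies with $p=g/k$. It bounds the $r$-th moment of the sum by
$$\Big(\sum_{m\ge1}\sum_{v<m/2}q^mk^v(g/k)^m\Big)^r\le\Big(\sum_{m\ge1}mq^{-3m}\Big)^r\le q^{-2r}.$$

(c) The doubled case of Lemma 2.1, with $p=1/k$, bounds the expectation of the sum by
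$$\Big(\sum_{m\ge1}\sum_{v\le2m}4^vq^{-3m}\Big)^r\le q^{-2r}.$$

By Markov's inequality, each of (b) and (c) fails for a given $T$ with probability at most $q^{-r}$. There are at most $(n+1)^w=o(q^r)$ sets $T$.

(d) Fix a labeling with $|a|=m$ and $|V(a)|=v$. The vectors $(\partial a)_u$, for $u\in V(a)$, are independent and uniform. The probability that at most $m/L$ of them are nonzero is at most $2^vq^{-Lv+m}$. So the overall probability that $U$ is not good is at most
$$\sum_{1\le m\le2w_0}\ \sum_{v\le2m}n^v(2m)^{2m}(3\kappa)^v(g^2/k)^m\,2^vq^{-Lv+m}\le\sum_{m\ge1}2m(144/q)^m=o(1).$$
With probability $1-o(1)$ we also have $|S|\sim k/2$ and $|\Gamma[S]|\sim kg/8$. Markov's inequality now gives (d). □

In Sections 3 and 4 we fix $\Gamma$ and $\partial$ satisfying Lemma 2.2.

## 3. The inequalities of the program

Functions on $\Omega$ are extended by zero to all sets $S$, and $\mathbb Eb$ denotes the mean of $b(S)$. For $F\subseteq\Gamma$ let $\chi_F=\prod_{e\in F}(g\,\mathbf 1_{e\in G}-1)$. These random variables are orthogonal, and the second moment of $\chi_F$ is at most $g^{|F|}$. The pseudo-calibrated functional is
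$$\mathcal L(b)=\sum_{F\subseteq\Gamma,\ |F|\le r}\chi_F\ \mathbb E\big[b(S)\,\mathbf 1_{V(F)\subseteq S}\big].$$

**Definition 3.1** (Piece). Let $|T|\le w$. A function $\pi:\Omega\to[0,\lambda n^w]$ with $\mathbb E\pi=1$ is a *$(T,\lambda)$-piece* if:

- every $S$ in its support contains $T$, and all $T$-extensions in $\Gamma[S]$ are sparse;
- $\mathbb E[\pi\,\mathbf 1_{X\subseteq S}]\le(\lambda\kappa)^{|X|}$ for all $X\subseteq V\setminus T$.

Note that the $(T,\lambda)$-pieces form a convex set.

**Lemma 3.2.** *For every $(T,8)$-piece $\pi$,*
$$\Pr_G\big[\Gamma[T]\subseteq G\ \text{ and }\ \mathcal L(\pi)<1/2\big]\le(2/q)^r.$$

*Proof.* Let $c_j$ be the sum of $(g-1)^{|F_0|}$ over all $F_0\subseteq\Gamma[T]$ with $|F_0|\le r-j$. Then $c_0\ge1$ and $0\le c_j\le c_0$. If $\Gamma[T]\subseteq G$, then $\mathcal L(\pi)=c_0(1+Y)$, where
$$Y=\sum_F\frac{c_{|F|}}{c_0}\,\mathbb E[\pi\,\mathbf 1_{V(F)\subseteq S}]\,\chi_F$$
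and $F$ ranges over the sparse $T$-extensions in $\Gamma$. The coefficient of $\chi_F$ lies in $[0,(8\kappa)^{v(F)}]$.

Expand $\mathbb E_GY^r$. Only doubled tuples contribute, and an edge occurring $i\ge2$ times gives a factor of absolute value at most $g^{i-1}$. So $\mathbb E_GY^r\le q^{-r}$ by Lemma 2.2(c). Since $r$ is even, Markov's inequality applies. □

**Lemma 3.3.** *Every family $\mathcal S\subseteq\Omega$ of probability at least $2^{-w}$ has a nonempty subfamily whose indicator is a multiple of a $(T,4)$-piece, for some $T$.*

*Proof.* Choose $T$ to maximize $(2\kappa)^{-|T|}\Pr[T\subseteq S\in\mathcal S]$. The maximum is at least $2^{-w}$ and at most $2^{-|T|}$, so $|T|\le w$.

Condition on $T\subseteq S\in\mathcal S$. By maximality, each $X\subseteq V\setminus T$ is contained in $S$ with probability at most $(2\kappa)^{|X|}$. By Lemma 2.2(b), $\Gamma[S]$ contains a critical $T$-extension with probability at most $1/2$. Discard these sets $S$. Conditional probabilities at most double, and the remaining family has probability at least $\kappa^w/2\ge1/(4n^w)$. □

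Repeated use of Lemma 3.3 leaves a small remainder. We now show that a single reweighting removes the remainders of many functions at once.

**Lemma 3.4.** *Let $b_1,\dots,b_R:\Omega\to[0,\infty)$, where $R\le2^{w-3}$. There is a function $\omega:\Omega\to[0,1]$ with $\mathbb E\omega\ge1/4$ such that, for every $i$,*
$$\omega b_i=\sum_{T}c_{i,T}\,\pi_{i,T}.$$
*Here the sum runs over some distinct sets $T$ of size at most $w$, each $c_{i,T}$ is nonnegative, and $\pi_{i,T}$ is a $(T,8)$-piece.*

*Proof.* Let $\mathcal C$ be the cone generated by those indicators that are multiples of a $(T,4)$-piece for some $T$. It is finitely generated, and hence closed.

Every $f:\Omega\to[0,\infty)$ admits a function $\eta:\Omega\to[0,1]$ with $\mathbb E\eta\le2^{-w}$ and $(1-\eta)f\in\mathcal C$. To see this, apply Lemma 3.3 to the support of $f$, and subtract the largest multiple of the resulting indicator that keeps the function nonnegative. The support shrinks. Repeat until it has probability less than $2^{-w}$. Let $\eta$ be the remainder divided by $f$, with $0/0=0$.

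Let $K$ be the compact convex set of tuples $\eta=(\eta_1,\dots,\eta_R)$ of functions $\Omega\to[0,1]$ with $\mathbb E\eta_i\le2^{-w}$. Define
$$\omega_\eta=\max\Big(0,\ 1-2\sum_i\eta_i\Big),\qquad\Phi(\eta)=\{\eta'\in K:\ (1-\eta_i')\,\omega_\eta b_i\in\mathcal C\text{ for all }i\}.$$
The sets $\Phi(\eta)$ are nonempty and convex, and $\Phi$ has a closed graph. Kakutani's fixed point theorem gives an $\eta\in\Phi(\eta)$. Take $\omega=\omega_\eta$. By Lemma 2.2(d), $\mathbb E\omega\ge1/2-2R\,2^{-w}\ge1/4$.

The indicators that make up $(1-\eta_i)\omega b_i$ are supported where $\omega>0$, and there $1/(1-\eta_i)\in[1,2]$. Dividing such an indicator by $1-\eta_i$ therefore gives a multiple of a $(T,8)$-piece. Finally, merge the pieces that have the same $T$. □

## 4. The non-edges

**Theorem 4.1.** *Let $\mathcal B$ be a family of at most $2^r$ functions $\Omega\to[-1,1]$. With probability $1-o(1)$ over $G$, there is a linear functional $\Lambda$ on $\mathbb R^\Omega$ such that, for all $b\in\mathcal B$:*

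*(i)* $|\Lambda(b)-\mathcal L(b)|\le2^{-r}$;

*(ii) $\Lambda(b\,\mathbf 1_{e\subseteq S})=0$ for every $e\in\Gamma\setminus G$.*

### 4.1. A dimension argument.

**Lemma 4.2.** *Let $W$ be a finite set and $D$ a positive integer. Let $y$ be uniform in $(\mathbb F_2^\ell)^W$. Independently, let $W'$ keep each element of $W$ independently with probability $1/(2q)$.*

*Let $P_1,\dots,P_J$ be real functions of $(y,W')$. Suppose that each $P_j(\cdot,W')$ is a linear combination of characters of $y$ that involve at least $D$ bits, all belonging to elements of $W'$. Let $f(y,\cdot)$ be the orthogonal projection of the constant $1$ onto the span of the functions $P_j(y,\cdot)$, with respect to the law of $W'$. Then*
$$\mathbb E_{y,W'}f^2\le2\ell J\,2^{-D/\ell}.$$

*Proof.* Write $f=\sum_j\alpha_j(y)P_j$. There are $N=\ell|W|$ bit positions. For a set $B$ of positions, let $\phi_B(y)$ be the corresponding character. Choose $B$ by including each position with probability $\theta=2^{-1-1/\ell}$. Since $\theta^\ell=1/(2q)$, we may take $W'$ to be the set of elements all of whose bits lie in $B$.

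Then $\phi_B\,f(\cdot,W')$ belongs to $\mathcal U_{|B|}$, where
$$\mathcal U_M=\operatorname{span}\{\alpha_j\phi_{B'}:\ j\le J,\ |B'|\le M-D\}.$$
Let $\Pi_M$ be the orthogonal projection onto $\mathcal U_M$. The characters are orthonormal, so $\sum_{|B|=M}\|\Pi_M\phi_B\|^2\le\dim\mathcal U_M$. Hence
$$\mathbb E_B\|\Pi_{|B|}\phi_B\|^2\le J\sum_{i\ge D}\sum_{M\le N}\binom N{M-i}\theta^M(1-\theta)^{N-M}\le J\sum_{i\ge D}\Big(\frac\theta{1-\theta}\Big)^i.$$
This is at most $2\ell J2^{-D/\ell}$, because $\theta/(1-\theta)\le2^{-1/\ell}$. Since $f$ is a projection of $1$,
$$\mathbb Ef^2=\mathbb Ef=\mathbb E_B\langle\Pi_{|B|}\phi_B,\ \phi_Bf\rangle .$$
The Cauchy–Schwarz inequality completes the proof. □

The lemma needs no bound on the coefficients $\alpha_j$, which is why it yields exact equations. Its cost is that the vertex set shrinks by a factor of $2q$. Applying it to all $L$ blocks at once would leave too few vertices to average over, so we apply it to one block at a time.

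The negative vertices keep the intermediate averages bounded through Parseval's identity, as the random shift does in the pattern matrix method [18]. The positive vertices cancel the effect of the negative ones.

### 4.2. Proof of Theorem 4.1.

**Step 1: Sampling.** Choose $\xi\in(\mathbb F_2^s)^\Gamma$ and $y=(y_1,\dots,y_L)$, with $y_t\in(\mathbb F_2^\ell)^V$, uniformly at random. Put $\xi'=\xi+\partial^{\top}y$ and $G=\{e\in\Gamma:\xi'_e=0\}$. Then $G$ has the required distribution. For a labeling $a$ let
$$\zeta_a=(-1)^{\langle a,\xi'\rangle}=(-1)^{\langle a,\xi\rangle+\sum_t\langle\partial_ta,\,y_t\rangle}.$$
The $\zeta_a$ are orthonormal, and their sum over the labelings with support $F$ is $\chi_F$.

We generate $S,S^-,S^+$ as follows. Choose $S^+$, and let $W_{L+1}=V\setminus S^+$. For $t=L,\dots,1$, let $W_t$ keep each vertex of $W_{t+1}$ independently with probability $1/(2q)$. Let $W_0$ keep each vertex of $W_1$ independently with probability $2\kappa(2q)^L/(1-\kappa)$. Split $W_0$ uniformly at random into $S$ and $S^-$. This gives the distribution of Section 2.1, and
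$$\Pr[u\in W_0\mid u\in W_t]\le2^{L+1}q^{-t-1}\qquad(1\le t\le L).\tag{4.1}$$

We write $\mathbf E$ for the expectation over these sets with $(\xi,y)$ fixed. We write $\|\cdot\|$ for the $L^2$ norm over all the random choices.

Let $\mathcal A$ be empty if $U$ is not good. Otherwise, let it consist of the labelings that satisfy
$$V(a)\subseteq U,\qquad|a|\le w_0,\qquad|\partial_ta|\le w_t\ \ (1\le t\le L),\qquad|V(a)\cap S^+|\le w_{L+1}.$$
The set $\mathcal A$ depends only on $(S^+,W_0)$. By goodness, $\partial$ is injective on $\mathcal A$, and every member of $\mathcal A$ has $|a|\le L^2w_1<w_0$. Put
$$\psi=\sum_{a\in\mathcal A}(-1)^{|V(a)\cap S^-|}\zeta_a .$$
For $b\in\mathbb R^\Omega$, let $\tilde b=b/\gamma$ on $\Omega$, extended by zero. For $b\in\mathcal B$ we have $|\tilde b|\le2$.

**Step 2: The terms that survive on a non-edge.** Let $e\in\Gamma[S]$. Group the labelings into classes by their values outside $e$. Let $\mathcal A_e$ be the set of members of $\mathcal A$ whose class is not contained in $\mathcal A$.

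Changing $a_e$ changes each $|\partial_ta|$ by at most 2, and it cannot violate the other conditions that define $\mathcal A$. So each $a\in\mathcal A_e$ has $|\partial_ta|\ge w_t-1$ for some $t$. Let $t(a)$ be the least such $t$.

For $b\in\mathcal B$, $e\in\Gamma$ and a tuple $c=(c_{t+1},\dots,c_L)$, define
$$P^t_{b,e,c}=\tilde b(S)\,\mathbf 1_{e\subseteq S}\sum_a(-1)^{|V(a)\cap S^-|+\langle a,\xi\rangle+\sum_{i\le t}\langle\partial_ia,\,y_i\rangle}.$$
The sum is over those $a\in\mathcal A_e$ with $t(a)=t$ and $\partial_ia=c_i$ for all $i>t$. This function does not depend on $y_{t+1},\dots,y_L$. At most $(nq)^{Lw_{t+1}}$ tuples $c$ can occur.

Both endpoints of $e$ are real, so the sign $(-1)^{|V(a)\cap S^-|}$ is constant on each class. If $e\notin G$, then the $\zeta_a$ sum to zero over each class. Therefore
$$\tilde b\,\mathbf 1_{e\subseteq S}\,\psi=\sum_t\sum_c(-1)^{\sum_{i>t}\langle c_i,y_i\rangle}P^t_{b,e,c}\qquad\text{for }e\in\Gamma\setminus G.\tag{4.2}$$

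**Step 3: Correcting the weights.** For $t=1,\dots,L$ in turn, we define a weight $h_t$ that depends only on $(\xi,y_1,\dots,y_t,S^+,W_{t+1},W_t)$. Fix all of these arguments except $W_t$. Let $1-h_t$ be the orthogonal projection of $1$ onto the span of the following functions of $W_t$:
$$\mathbf E\big[h_1\cdots h_{t-1}P^t_{b,e,c}\mid S^+,W_t\big].\tag{4.3}$$
Define
$$\Lambda(b)=\mathbf E\big[h_1\cdots h_L\,\tilde b\,\psi\big].$$

By construction, $\mathbf E[h_1\cdots h_tP^t_{b,e,c}\mid S^+,W_{t+1},\dots,W_L]=0$. The later weights are determined by the sets on which we condition, so $\mathbf E[h_1\cdots h_LP^t_{b,e,c}]=0$. Together with (4.2), this proves (ii).

Both $h_t$ and $1-h_t$ are projections of $1$. Hence
$$\mathbf E[h_t^2\mid S^+,W_{t+1}]\le1,\qquad\mathbf E[(h_t-1)^2\mid S^+,W_{t+1}]\le1.\tag{4.4}$$

Now view (4.3) as a function of the restriction of $y_t$ to $W_{t+1}$, with the rest of $(\xi,y)$ fixed. The earlier weights do not depend on $y_t$. So each character that occurs is supported on $W_t$, and involves at least $w_t-1-w_{L+1}\ge w_t/2$ vertices. The number of functions (4.3) is at most $2^rn^2(nq)^{Lw_{t+1}}=2^{O(\ell w_{t+1})}$. Lemma 4.2 therefore gives
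$$\|h_t-1\|^2\le2^{-w_t/(3\ell)}.\tag{4.5}$$

**Step 4: The corrections are small.** Fix $b\in\mathcal B$, and put
$$I_t=\mathbf E[\tilde b\psi\mid S^+,W_t],\qquad Z_t=\mathbf E[(h_t-1)I_t\mid S^+,W_{t+1}].$$
Telescoping gives $\Lambda(b)-\mathbf E[\tilde b\psi]=\sum_t\mathbf E[h_{t+1}\cdots h_LZ_t]$. By (4.4), $\mathbf E[(h_{t+1}\cdots h_L)^2]\le1$. Hence
$$\big\|\Lambda(b)-\mathbf E[\tilde b\psi]\big\|\le\sum_t\|Z_t\|.\tag{4.6}$$

Fix $t$, and let $j=w\,w_{t+1}=w_t/w$. Write $I_t=I'+I''$, where $I'$ comes from the labelings with $|V(a)|\le j$. By (4.4),
$$\|Z_t\|\le\sup|I'|\cdot\|h_t-1\|+\|I''\|.$$
Since $\partial$ is injective on $\mathcal A$, we have $|I'|\le2(nq^L)^j=2^{O(\ell w_t/w)}$. By (4.5), the first term is at most $2^{-w^3}$.

To bound the second term, define for $X\subseteq W_0$
$$\hat b(X)=\mathbf E\big[(-1)^{|X\cap S^-|}\,\tilde b(S)\mid S^+,W_0\big].$$
Parseval's identity gives $\sum_{X\subseteq W_0}\hat b(X)^2\le4$. With $X=V(a)\setminus S^+$, the coefficient of $\zeta_a$ in $I_t$ is $\mathbf E[\mathbf 1_{a\in\mathcal A}\,\hat b(X)\mid S^+,W_t]$. By Cauchy–Schwarz and (4.1), its square is at most
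$$\big(2^{L+1}q^{-t-1}\big)^{|X|}\ \mathbf E\big[\mathbf 1_{a\in\mathcal A}\,\hat b(X)^2\mid S^+,W_t\big].$$

For given $S^+$, $W_0$ and $X$, we count the members of $\mathcal A$ with $V(a)\setminus S^+=X$ by counting their images under $\partial$. There are at most $q^{t|X|}$ choices for the first $t$ blocks on $X$. There are at most $(nq)^{Lw_{t+1}}$ choices for those blocks on $S^+$ together with the remaining blocks.

The labelings in $I''$ have $|X|>j-w_{L+1}\ge(w-1)w_{t+1}$. Summing the squared coefficients, we obtain
$$\|I''\|^2\le4\,(nq)^{Lw_{t+1}}\big(2^{L+1}/q\big)^{(w-1)w_{t+1}}\le4^{-w^3}.$$
So the right side of (4.6) is at most $2L\,2^{-w^3}$.

**Step 5: Comparison with $\mathcal L$.** A labeling with $|a|\le r$ belongs to $\mathcal A$ exactly when $U$ is good and contains $V(a)$. Given $S$ and $U$, the vertices of $U\setminus S$ are independently positive or negative with equal probability. So the coefficient of $\zeta_a$ in $\mathbf E[\tilde b\psi]$ is
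$$\mathbb E[\tilde b\,\gamma\,\mathbf 1_{V(a)\subseteq S}]=\mathbb E[b\,\mathbf 1_{V(a)\subseteq S}].$$
These terms add up to $\mathcal L(b)$.

When $r<|a|\le w_0$, the coefficient has absolute value at most $2(3\kappa)^{|V(a)|}$. By Lemma 2.2(a), these terms have total squared norm at most $4q^{-r}$.

Altogether, $\|\Lambda(b)-\mathcal L(b)\|\le3q^{-r/2}$. Hence (i) fails for some $b\in\mathcal B$ with probability at most $2^r\cdot4^r\cdot9q^{-r}=o(1)$. □

## 5. Proof of Theorem 1.3

Take the parameters of Section 2, and let $d=g/8$. Consider an $(n,k,d)$-program of size $R\le2^{w-3}$. We show that it accepts $G\sim G(n,n^{-1/2})$ with probability $1-o(1)$.

Fix $\Gamma$ and $\partial$ as in Lemma 2.2. For $S\in\Omega$, the graph on $V$ with edge set $\Gamma[S]$ has $d^*\ge d$. So the program has a solution $z(S)$ whose coordinate $x_e(S)$ vanishes for every $e\notin\Gamma[S]$. Let $b_i(S)\ge0$ be the slack of the $i$-th inequality at $z(S)$.

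Apply Lemma 3.4 to $b_1,\dots,b_R$. Let $\mathcal B$ consist of $\omega$, the functions $\pi_{i,T}/(8n^w)$, and the functions $\omega x_e$, rescaled into $[-1,1]$. This family is chosen before the subgraph $G$ of $\Gamma$ is drawn, and
$$|\mathcal B|\le1+R(n+1)^w+n^2\le2^r.$$

With probability $1-o(1)$, the following three statements all hold.

1. A functional $\Lambda$ as in Theorem 4.1 exists.
2. $\mathcal L(\pi_{i,T})\ge1/2$ whenever $\Gamma[T]\subseteq G$. This follows from Lemma 3.2 and a union bound.
3. $\mathcal L(\omega)\ge1/8$. Indeed, its mean is $\mathbb E\omega\ge1/4$, and its variance is at most $1/q$ by Lemma 2.2(a).

Then $\Lambda(\omega)>0$. Applying $\Lambda$ coordinatewise, we define
$$z^*=\Lambda(\omega z)/\Lambda(\omega).$$
This is an affine combination of the points $z(S)$, so it satisfies the equations of the program.

The slack of the $i$-th inequality at $z^*$ is $\sum_Tc_{i,T}\Lambda(\pi_{i,T})/\Lambda(\omega)$. If $\Gamma[T]\subseteq G$, then $\Lambda(\pi_{i,T})\ge1/2-8n^w2^{-r}>0$. Otherwise some $e\in\Gamma[T]$ is missing from $G$. In that case $\pi_{i,T}=\pi_{i,T}\mathbf 1_{e\subseteq S}$, so $\Lambda(\pi_{i,T})=0$. Thus $z^*$ satisfies every inequality.

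Now let $e\notin G$. If $e\notin\Gamma$, then $x_e(S)=0$ for all $S$. If $e\in\Gamma$, then $\omega x_e=\omega x_e\mathbf 1_{e\subseteq S}$, so $\Lambda(\omega x_e)=0$. In both cases $x_e$ vanishes at $z^*$. The program therefore accepts $G$.

On the other hand, the probability that some $j\le k$ vertices of $G$ span at least $m_j=2j\log_2n$ edges is at most
$$\sum_{j=1}^kn^j\Big(\frac{3j^2}{2m_jk}\Big)^{m_j}\le\sum_{j\ge1}n^j2^{-m_j}=o(1).$$
So the program accepts a graph with $d^*\le4\log_2n$. Its gap is at least
$$\frac g{32\log_2n}=\frac{n^{1/4-2/(L+2)}}{32\log_2n}.$$

Choose an even $L\ge22$ with $2/(L+2)<\epsilon$, and choose $0<\delta<1/((2L+4)(2L+5))$. Then $2^{n^\delta}\le2^{w-3}$ for large $n$. This proves the theorem when $n$ is a power of $2^{2L+4}$.

For other $n$, work on a subset of the vertices whose size is the largest such power below $n$, and set $x_e=0$ for all pairs not inside it. This changes the number of vertices by a constant factor, which the strict inequalities on $L$ and $\delta$ absorb. □

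## 6. A matching program: proof of Theorem 1.4

### 6.1. The program.

Let $\mathcal H$ be the family of graphs on $V$ that have at most $k$ non-isolated vertices, at least $kd/4$ edges, and all nonzero degrees at least $d/4$. Every graph with $d^*\ge d$ contains a member of $\mathcal H$: repeatedly delete vertices of degree below $d/4$ from an optimal subgraph.

We define the following functions of $H\in\mathcal H$. Let $x_{uv}$ indicate that $uv$ is an edge, and let $y_u$ indicate that $u$ is not isolated. Put
$$P_{uv}=x_{uv}/\deg_H(u)\quad(\text{with }0/0=0),\qquad\mu_u=\deg_H(u)/(2|H|).$$
The *basic functions* are these, together with
$$1-y_u,\quad1-\mu_u,\quad y_v-x_{uv},\quad k-\sum_uy_u,\quad\sum_ex_e-\frac{kd}4,\quad\frac{4x_{uv}}d-P_{uv},\quad\frac{2x_{uv}}{kd}-\mu_uP_{uv}.$$
All of them are nonnegative on $\mathcal H$.

Let $C=C(\epsilon)$ be a large constant. The program has a nonnegative variable for each product of at most $C$ basic functions. It includes all affine equations that hold among these products on $\mathcal H$. For each product $M$ with a factor $x_e$, it also includes the inequality $M\le(\max_{\mathcal H}M)\,x_e$. This is an $(n,k,d)$-program of size $n^{O(C)}$.

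### 6.2. The analysis.

Suppose that the program accepts $G$. The solution is a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}1=1$. It is nonnegative on all the products, and it vanishes on those that have a factor $x_e$ with $e\notin G$.

Write $f\preceq f'$ if $f'-f$ is a nonnegative combination of products, up to products that vanish in this way. Such a relation may be multiplied by any nonnegative combination of products. All products below have length bounded in terms of $\epsilon$, so for large $C$ the relation implies $\tilde{\mathbb E}f\le\tilde{\mathbb E}f'$. The bounds on the $y_v$ give, for any numbers $c_v\ge0$,
$$\sum_vc_vy_v\preceq\text{the sum of the $k$ largest }c_v.\tag{6.1}$$

Let $\rho=d^*(G)$, and assume for a contradiction that $\rho<dn^{-1/4-\epsilon}$. Acceptance implies $|G|\ge kd/4$. So some $k$ vertices span at least $\min(kd/4,\lfloor k/2\rfloor)$ edges, which forces $\rho\ge2/3$. Splitting sets into parts of size at most $k/2$ shows that there are $O(\rho|A||B|/k)$ edges between any two sets $A,B$ of size at least $k$.

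We define an exceptional set $U$. First put in it the $k$ vertices of highest degree. All other vertices have degree $O(\rho n/k)$. Next, let $c\ge1$ be a large absolute constant. While some set $X\subseteq V\setminus U$ with $|X|\le2k$ spans more than $c\rho|X|$ edges, add $X$ to $U$. Fewer than $k$ vertices are added in this way, since otherwise at most $3k$ vertices would span more than $c\rho k$ edges. Thus $|U|\le2k$.

Define
$$f_0(u)=y_u\mathbf 1_{u\notin U},\qquad f_{j+1}(u)=f_j(u)\sum_vP_{uv}f_j(v),$$
and let $f_j(X)=\sum_{u\in X}f_j(u)$. Then $0\preceq f_{j+1}(u)\preceq f_j(u)\preceq y_u$. Write $\deg_X(v)$ for the number of neighbors of $v$ in $X$, in the graph $G$.

**A lower bound on $f_j(V)$.** Let $\Delta_j=\sum_u\mu_u(y_u-f_j(u))$. By (6.1),
$$\Delta_0=\sum_{u\in U}\sum_v\mu_uP_{uv}\preceq\frac2{kd}\sum_v\deg_U(v)\,y_v\preceq O(\rho/d).$$
We also have $\sum_u\mu_uP_{uv}=\mu_v$ and
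$$y_u-f_{j+1}(u)=\big(y_u-f_j(u)\big)+f_j(u)\sum_vP_{uv}\big(y_v-f_j(v)\big).$$
Hence $\Delta_{j+1}\preceq2\Delta_j$. For bounded $j$ it follows that
$$\tilde{\mathbb E}f_j(V)\ge1-\tilde{\mathbb E}\Delta_j=1-o(1).\tag{6.2}$$

**An upper bound on $f_j(V)$.** Write $k=n^\alpha$. We prove by induction on $j\le\lceil6/\epsilon\rceil$ that
$$f_j(X)\preceq M_j|X|^\alpha\quad\text{for all }X\subseteq V\setminus U,\qquad\text{where }M_j=n^{1-j\epsilon/2}.\tag{6.3}$$
This is clear for $j=0$. For the inductive step, we start from
$$\frac d4f_{j+1}(X)\preceq\sum_{u\in X}\ \sum_{v\notin U,\ uv\in G}f_j(u)f_j(v).$$
We bound the right side by $O(\rho)\,k^{1-\alpha}M_j|X|^\alpha$. The two cases correspond to the hair and backbone steps of [3].

Case 1: $|X|\ge k$. Apply (6.3) to the neighbors of each $v$ in $X$. The right side is then at most $M_j\sum_v\deg_X(v)^\alpha y_v$. By (6.1) and concavity, this is at most $M_jk\cdot O(\rho|X|/k)^\alpha$, as required.

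Case 2: $0<|X|<k$. Let $B=\{v\notin U:\deg_X(v)>4c\rho\}$. Then $|B|<|X|$, since otherwise $X$ together with $|X|$ vertices of $B$ would contradict the construction of $U$.

The graph $G[X\cup B]$ is therefore $2c\rho$-degenerate, and it has an orientation with out-degrees at most $2c\rho$. Charging each edge to its tail, these edges contribute at most $O(\rho)f_j(X\cup B)\preceq O(\rho)M_j|X|^\alpha$.

The remaining edges contribute at most $\sum_{1\le i\le4c\rho}f_j(B_i)$, where $B_i=\{v\notin B\cup U:\deg_X(v)\ge i\}$. We have $\sum_i|B_i|=O(\rho|X|n/k)$. By (6.3) and concavity, this contribution is at most $O(\rho)M_j(|X|n/k)^\alpha$. Since $(n/k)^\alpha=k^{1-\alpha}$, the required bound follows.

Finally, $k^{1-\alpha}\le n^{1/4}$, so $O(\rho k^{1-\alpha}/d)\le n^{-\epsilon/2}$. This completes the induction. For $j=\lceil6/\epsilon\rceil$, (6.3) gives $\tilde{\mathbb E}f_j(V)\le1/n$, which contradicts (6.2). □
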